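# Per-Client Convergence of Fair and Personalized Decentralized Learning: The Optimal Rate Is $1/\log T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair personalized learning gives each client its own model, couples the models over a graph, and penalizes the worst loss. Its convergence guarantees, however, are averages over clients, and an average can be small while one client fails to converge. We therefore ask: *how fast can every client be made to converge?* We answer this for the non-convex objective of Tharakan and Fischione with bounded models. For $n$ clients and $\log^4 n\le T\le n^{1-\xi}$ rounds, with any fixed $\xi>0$, the best expected squared Moreau-envelope stationarity that can be guaranteed to each client is $\Theta(1/\log T)$. The upper bound is attained on every graph by a new algorithm that uses stochastic gradients, compressed event-triggered messages, and scalar max-consensus. The lower bound holds for all randomized first-order algorithms, even on bounded-degree graphs, with exact gradients and a central server. The range of $T$ is nearly sharp. With noisy losses, the fairness term rules out convergence within $c\log n$ rounds, while a polynomial rate returns after $n^{1+\xi}$ rounds.

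## I. Introduction

In graph-based personalized learning, each client trains its own model and is drawn toward the models of its neighbors. Agnostic fairness [2] adds a penalty on the largest client loss. Tharakan and Fischione [1] combined these ideas with compressed, event-triggered communication in the algorithm DMFL-SQ, and proved an $\mathcal O(T^{-1/2})$ stationarity rate for non-convex losses.

That rate concerns the mean of $n$ client-level residuals. Applying it to one client costs a factor $n$. The mean is also nearly blind to fairness: deleting the fairness term changes its square root by only $\mathcal O(n^{-1/2})$. Yet each client deploys its own model, and a method designed for fairness should promise something about that model.

The usual descent argument gives no such promise. It spends a budget of order $n$, the total initial loss, without controlling where the budget is spent. A large population can keep a few clients moving for a long time. This leads to our question: ***how fast can every client be made to converge?***

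We show that, in a large network, expected squared residual $\varepsilon^2$ at every client takes $2^{\Theta(1/\varepsilon^2)}$ rounds, up to a polylogarithmic factor in $n$. The averaged guarantee needs only polynomially many rounds in $1/\varepsilon$.

### A. Related Work

The Moreau envelope is the standard stationarity measure for weakly convex problems [3]. Recent methods for non-convex compositional, agnostic, and finite-max objectives [4]–[6] treat a shared model and bound one aggregate residual. The lower bounds of [10], [11] also concern one Euclidean norm and are polynomial in $1/\varepsilon$.

Node-level guarantees have been studied in other fields. Gallay and Slijepčević [7] bound local energy dissipation for gradient-like systems in one and two space dimensions, and note that periodic motion can persist in higher dimensions. Conley and Tamuz [8] use slowly varying weights to prove that a flip dynamics stabilizes at every node of a graph of subexponential growth. These arguments do not give a guarantee at every node of an expander.

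The closest algorithmic result is due to Balliu et al. [9]. They make every node locally optimal in polylogarithmically many rounds, for finite-label potential problems on bounded-degree graphs. Their nodes exchange entire local problems and solve them by exhaustive search. Theorem 1 shows that no analogous guarantee is possible with first-order access. None of [7]–[9] has a global coupling such as the fairness term.

**Table I: Literature Review**

| Feature | [1] | [7] | [9] | [10], [11] | This paper |
|---|:-:|:-:|:-:|:-:|:-:|
| Guarantee at each node | | ✓ | ✓ | | ✓ |
| Expanding graphs | ✓ | | ✓ | | ✓ |
| First-order access | ✓ | ✓ | | ✓ | ✓ |
| Fairness term | ✓ | | | | ✓ |
| Matching oracle lower bound | | | | ✓ | ✓ |

Several of our tools are borrowed. The upper bound uses multiplicative weights to produce a randomized robust solution as in [13], the shifting technique [14], the inexact Frank–Wolfe analysis [15], and median-of-means estimation [16]. The lower bound uses randomly rotated zero-chains [10]. Geometric weights are a known way to obtain exponentially long transients in symmetric networks [12]. Here we must also exclude every approximate stationary point, including saddle points, that an algorithm could reach early.

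### B. Contributions and Organization

- **Lower bound for all algorithms:** No first-order method beats $1/\log T$ per client within $n^{1-\xi}$ rounds, even on bounded-degree graphs.
- **A matching decentralized algorithm:** Priority-Band Descent (PBD) attains this rate on every graph and for every fixed fairness weight.
- **Range of the rate:** We locate its beginning at polylogarithmic $T$ and its end at $T=n^{1+o(1)}$.
- **Separation from DMFL-SQ:** We give an instance on which its update leaves a client at constant residual for polynomially many iterations.

Section II states the problem and Section III presents PBD. Sections IV and V give the lower and upper bounds. Section VI contains the example, and Section VII concludes.

## II. System Model and Problem Formulation

There are $n\ge2$ clients on a graph $\mathcal G=(\mathcal V,\mathcal E)$. Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a model $w_i$ in $\mathcal W=\{w:\|w\|\le R\}$. We use the objective of [1] with the full simplex as mixture class:

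$$\mathcal L(\mathbf w)=\sum_{i}F_i(w_i)+\mathcal R_{\mathcal G}(\mathbf w)+\rho\max_iF_i(w_i),\qquad \mathcal R_{\mathcal G}(\mathbf w)=\frac\alpha2\sum_{\{i,j\}\in\mathcal E}a_{ij}\|w_i-w_j\|^2,$$

where $\alpha>0$ and $\rho\ge0$. For $L$-smooth losses, put $\kappa=(1+\rho)L$, fix $\mu\in(0,1/\kappa)$, and let $\nu=1/\mu-\kappa$. The problem

$$\mathcal L_\mu(\mathbf w)=\min_{\mathbf x\in\mathcal W^n}\Big\{\mathcal L(\mathbf x)+\frac1{2\mu}\|\mathbf x-\mathbf w\|^2\Big\}\tag{1}$$

is $\nu$-strongly convex. Denote its minimizer by $P(\mathbf w)$. The *residual* of client $i$ is

$$u_i(\mathbf w)=\frac{w_i-P_i(\mathbf w)}{\mu},\qquad\text{so that}\quad\|u_i\|\le U:=\frac{2R}{\mu}\ \text{ on }\mathcal W^n.$$

The measure in [1] is $n^{-1}\sum_i\|u_i\|^2$. If the losses are $G$-Lipschitz, the fairness term is $\rho G$-Lipschitz, so deleting it moves $P(\mathbf w)$ by at most $2\rho G/\nu$. This gives the insensitivity noted in Section I.

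In one *round*, each client may query its oracle at one point of $\mathcal W$. We study

$$\mathfrak M(n,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max_i\ \mathbb E\|u_i(\mathbf w^{\rm out})\|^2.$$

The infimum is over randomized $T$-round algorithms with output in $\mathcal W^n$. They know the graph and may communicate without restriction. The supremum is over all dimensions, graphs, losses, and oracles satisfying Assumptions 1–3.

### A. Assumptions

**Assumption 1 (Smoothness).** Each $F_i$ is $L$-smooth, and $\|\nabla F_i\|\le G$ on $\mathcal W$.

**Assumption 2 (Stochastic Oracles).** A query at $x$ returns fresh unbiased estimates of $F_i(x)$ and $\nabla F_i(x)$, each with mean squared error at most $\sigma^2$.

**Assumption 3 (Graph).** The graph is connected, $a_{ij}=a_{ji}\ge0$, and $\sum_ja_{ij}\le1$.

**Assumption 4 (Compressor).** PBD communicates through a compressor satisfying $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\omega)\|v\|^2$, with $\omega\in(0,1]$.

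Constants $c,C>0$ may change between lines. They depend on $L,G,R,\alpha,\rho,\mu,\sigma,\omega$ and, where present, $\xi$. They never depend on $n$, $d$, $T$, or the graph.

The bounded model set takes the place of the bounded-direction assumption in [1]. Call the losses *confining* if $\langle\nabla F_i(x),x\rangle\ge0$ whenever $\|x\|\ge R$. In that case, for $\mathbf w\in\mathcal W^n$, projecting each $x_i$ onto $\mathcal W$ increases no term of (1). Hence $P(\mathbf w)$ is also the unconstrained minimizer, and our residuals are exactly those of [1]. All our hard instances are confining.

## III. PBD Algorithm

Each client keeps a priority $\pi_i$, which grows when its residual is large. In each epoch, clients are grouped into bands within which priorities differ by a factor of at most $2^k$. The bands move one at a time, with the highest priority last. A client can then be disturbed only by clients of higher priority, and random band boundaries make this disturbance small on average.

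Let $H=1/\mu+1/(\mu^2\nu)$. All random indices below come from a shared seed.

---

**Algorithm 1: Priority-Band Descent**

**Input:** an integer $k\ge1$ and any $\mathbf w\in\mathcal W^n$.

1. Set $\delta=k^{-1/2}$, $N=k2^k$, $K=\lceil k\log_2n\rceil$, and $\pi_i=1$.
2. For $r=1,\dots,K$:
   - Draw $s$ uniformly from $\{0,\dots,k-1\}$, and put $\theta_b=2^{s+bk}$.
   - For $b=0,\dots,K+1$, run Descend on $S_b=\{i:\theta_{b-1}\le\pi_i<\theta_b\}$.
   - Store $\mathbf w^r=\mathbf w$, compute $\widehat{\mathbf u}=\mathrm{Prox}(\mathbf w)$, and set $\pi_i\leftarrow\pi_i(1+\|\widehat u_i\|^2/U^2)$.
3. **Output** $\mathbf w^r$ for a uniformly random $r\in\{1,\dots,K\}$.

**Descend on $S$:** Draw $\tau$ uniformly from $\{0,\dots,N-1\}$. Repeat $\tau$ times: compute $\widehat{\mathbf u}=\mathrm{Prox}(\mathbf w)$, and let every $i\in S$ with $\|\widehat u_i\|\ge4\delta$ set $w_i\leftarrow w_i-\widehat u_i/H$.

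---

**Proximal-step implementation.** The routine Prox has parameters $\vartheta,I,J$, fixed in Lemma 2. It starts from $\mathbf x=\mathbf w$ and $\lambda_i=1/n$. For each $j=0,\dots,J$, it performs $I$ simultaneous steps

$$x_i\leftarrow\Pi_{\mathcal W}\Big[x_i-\gamma\Big((1+\rho\lambda_i)g_i+\alpha\sum_la_{il}(x_i-\widehat x_l)+\frac{x_i-w_i}{\mu}\Big)\Big],\qquad\gamma=\frac1{\alpha+1/\mu}.\tag{2}$$

Here $g_i$ estimates $\nabla F_i(x_i)$, and $\widehat x_l$ is the copy of $x_l$ held by its neighbors, initially zero. Before each step, client $l$ repeatedly broadcasts $\mathcal C(x_l-\widehat x_l)$, which is added to $\widehat x_l$, as long as $\|x_l-\widehat x_l\|\ge\vartheta$.

After the $I$ steps, the clients estimate $F_i(x_i)$ and find the index $i^\star$ of the largest estimate by max-consensus. They then set

$$\lambda_i\leftarrow(1-t_j)\lambda_i+t_j\mathbf 1\{i=i^\star\},\qquad t_j=\frac2{j+2}.$$

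The routine returns $\widehat u_i=(w_i-x_i)/\mu$.

**Communication accounting.** A *phase* is a fixed number of rounds in which each client forms one median-of-means estimate and refreshes its copy. Each round uses at most one compressed broadcast per client and one max-consensus call, as does an iteration of DMFL-SQ.

## IV. Lower Bounds for Per-Client Stationarity

**Theorem 1 (Lower Bound for All First-Order Algorithms).** Fix $\xi\in(0,1)$. Let $n\ge C$ and $2\le T\le n^{1-\xi}$. There are a graph of maximum degree at most $C$ and a dimension polynomial in $n$ with the following property. For every randomized $T$-round algorithm, some confining losses with exact oracles give

$$\max_i\mathbb E\|u_i(\mathbf w^{\rm out})\|^2\ge\frac c{\log T},\qquad\mathbb E\max_i\|u_i(\mathbf w^{\rm out})\|^2\ge c.$$

*Proof:* See Appendix A.

The instance has about $\log T$ layers of geometrically decreasing size. Each layer has a short task, and learns each step of it only after the next layer completes a whole task. Until the largest layer finishes, some layer has constant residual. An algorithm can randomize which layer this is, but it has only logarithmically many choices.

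The second inequality explains why the maximum stands outside the expectation in $\mathfrak M$. The next result shows that the fairness term makes some dependence on $n$ unavoidable.

**Proposition 1 (Initial Delay Caused by Fairness).** If $\rho,\sigma>0$, $n\ge3$, and $T\le c\log n$, then $\mathfrak M(n,T)\ge c$. This holds already for convex scalar losses on a path.

*Proof:* See Appendix A-E.

## V. Convergence Analysis

### A. Moreau-Envelope Regularity

**Lemma 1 (Changing a Set of Clients).** We have $\nabla\mathcal L_\mu=\mathbf u$, and $\mathbf u$ is $H$-Lipschitz. If $\mathbf w,\mathbf w'\in\mathcal W^n$ differ only on a set $S$ of clients, then

$$|\mathcal L_\mu(\mathbf w)-\mathcal L_\mu(\mathbf w')|\le2RU|S|,\qquad\|\mathbf u(\mathbf w)-\mathbf u(\mathbf w')\|^2\le4R^2H^2|S|.$$

*Proof:* The gradient formula holds for every proper closed $\kappa$-weakly convex function when $\mu<1/\kappa$ [3]. Strong convexity in (1) makes $P$ Lipschitz with constant $1/(\mu\nu)$, so $\mathbf u$ is $H$-Lipschitz. Integrating $\mathbf u$ along the segment gives the first bound. The second follows from $\|\mathbf w-\mathbf w'\|^2\le4R^2|S|$. ∎

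### B. Technical Lemmas for the Convergence Analysis

The *ideal run* is the run in which any estimate or copy whose error exceeds $\vartheta$ at the end of its phase is replaced by the exact value.

**Lemma 2 (Uniform Accuracy of Prox).** Let $\delta\in(0,1]$. One can choose $\vartheta=c\delta^2$, $I\le C\log(2/\delta)$, and $J\le C\delta^{-2}$ so that every call to Prox in the ideal run satisfies

$$\max_i\|\widehat u_i-u_i(\mathbf w)\|\le\delta.$$

A run with at most $Z$ phases can be executed in $CZ\delta^{-4}\log(nZ/\delta)$ rounds so that it differs from the ideal run with probability at most $\delta^2$.

**Lemma 3 (Descent Within a Band).** In the ideal run, Descend on $S$ stays in $\mathcal W^n$, and its output $\mathbf w'$ satisfies

$$\mathbb E\sum_{i\in S}\big(\|u_i(\mathbf w')\|-5\delta\big)_+^2\le\frac{8HRU|S|}{N}.$$

**Lemma 4 (Weighted Stationarity After One Epoch).** For any starting point and any priorities in $[1,2^K]$, an ideal epoch ends at a point $\mathbf w^+$ with

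$$\mathbb E\sum_i\pi_i\|u_i(\mathbf w^+)\|^2\le\frac Ck\sum_i\pi_i.$$

*Proofs:* See Appendix B.

Lemma 4 is the central step. Its proof controls interactions only through Lemma 1, so the global fairness coupling causes no extra difficulty.

### C. Convergence Rate

**Theorem 2 (Convergence of PBD).** Under Assumptions 1–4, for every $k\ge1$, PBD uses at most $2^{Ck}\log^3n$ rounds and satisfies

$$\max_i\mathbb E\|u_i(\mathbf w^{\rm out})\|^2\le\frac Ck.$$

**Corollary 1 (Minimax Per-Client Rate).** For fixed $\xi\in(0,1)$ and all large $n$,

$$\mathfrak M(n,T)=\begin{cases}\Theta(1),&T\le c\log n,\ \text{ if }\rho,\sigma>0,\\[2pt] \Theta(1/\log T),&\log^4n\le T\le n^{1-\xi},\\[2pt] \mathcal O(T^{-\xi/10}),&T\ge n^{1+\xi}.\end{cases}$$

*Proofs:* See Appendix B-D.

## VI. An Exactly Solvable Example

In place of simulations, we give an instance whose trajectory is known in closed form. We run DMFL-SQ with exact oracles and exact neighbor models, so the failure is not caused by noise or compression.

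**Proposition 2 (DMFL-SQ Can Leave a Client Behind).** For infinitely many $n$ and every constant stepsize in $(0,1]$, there are confining losses on $\mathbb R^3$, a tree of maximum degree $33$, and an initialization such that this run satisfies

$$\max_i\mathbb E\|u_i(\mathbf w^\tau)\|^2\ge c$$

for every random iteration index $\tau\le n^{1/13}$.

*Proof:* See Appendix C.

With the same initialization and number of rounds, PBD guarantees $\mathcal O(1/\log n)$ to every client.

## VII. Conclusion

For fair graph-personalized learning with non-convex losses, the optimal per-client rate is $1/\log T$ from polylogarithmic to nearly linear horizons. Decentralization, gradient noise, and compression do not change this rate. The exact behavior for $\log n\lesssim T\le\log^4n$ and for $T$ near $n$ remains open. Our lower bound uses high-dimensional models, and we have not determined the rate in fixed dimension.

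## Appendix A: Proofs of Theorem 1 and Proposition 1

### A. The Hard Instance

We work in normalized units and rescale in part D. Fix an integer $B\ge2$. Let $M$ be the least perfect square that is at least $200C_0B$, where $C_0\ge1$ is the absolute constant in (3). Set

$$\delta_0=\frac1{4M},\qquad R_0=5\sqrt{B+1},\qquad R_1=4R_0.$$

We then choose $\eta>0$ small, set $\epsilon=\eta\delta_0/6$, and choose $A\ge1$ large. These choices, and constants written $C_B$, depend only on $B$.

**Graph.** Take layers $V_1,\dots,V_k$, with $k\ge2$ and $|V_h|=M^{k-h}$. Join each client of $V_{h+1}$ to its own $M$ clients of $V_h$ by edges of weight $1/M$. This gives a tree whose root $o$ is the only client of $V_k$.

Inside each layer, add the Gabber–Galil multigraph with edge weight $A$. It exists on every square number of vertices, is $8$-regular, and has Laplacian spectral gap at least $8-5\sqrt2$ [17, Sec. 8]. Any remaining clients have zero loss and form a path attached to $o$, with edge weights $1/A$.

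**Hidden directions.** Let $\mathbb R^d=X_1\oplus\dots\oplus X_{k-1}$, with each block of dimension $D$. Write $x^{(j)}$ for the component in $X_j$, and put $x^{(0)}=x^{(k)}=0$. In $X_j$, choose orthonormal vectors $e_{v,b}$, indexed by words $v\in[B]^{j-1}$ and positions $b\in[B+1]$. Write $z_{v,b}=\langle e_{v,b},z\rangle$.

**Scalar functions.** Fix the following functions, of which the first three are smooth:

- $\mathrm{hi}:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$.
- $\mathrm{lo}:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $[-1.5,1.5]$.
- $\chi$ has compactly supported derivative, with $0\le\chi'\le4$ and $\chi'=4$ on $[-1,5]$.
- $\phi(0)=0$ and $\phi'(s)=\max\{0,\min\{2(s-\delta_0),\,4,\,2(7-s)\}\}$.

**Losses.** For a word $v=v'b$ with last letter $b$, define a *gate* $g_v$ and a coordinate $y_v$ by

$$g_v(p)=\mathrm{lo}(p_{v',b+1})\prod_{a\le b}\mathrm{hi}(p_{v',a}),\qquad y_v(p)=p_{v',b+1}.$$

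For the empty word, put $g_\varnothing=1$ and $y_\varnothing=0$. For $h<k$, let

$$\Phi_h(p,z)=\sum_{v\in[B]^{h-1}}g_v(p)\Big[\chi(z_{v,1})+\sum_{b=2}^B\phi(z_{v,b})+(1+y_v(p))\,\phi(z_{v,B+1})\Big],$$

and let $\Phi_k(p,z)=\sum_{v\in[B]^{k-1}}g_v(p)y_v(p)$.

For fixed $v'$, the gates $g_{v'b}$ have disjoint supports. On the support of $g_{v'b}$, the bracket is $\mathcal O(B)$. The term involves $b+1$ coordinates of $p$, and $b$ of them are at least $2$. Hence

$$\Big|\frac{\partial\Phi_h}{\partial p_{v',a}}\Big|\le C_0B,\qquad\|\nabla_p\Phi_h\|\le C_0B\|p\|.\tag{3}$$

Terms with different $v'$ involve disjoint coordinates, so $\Phi_h$ is $C_B$-smooth. Also $\|\nabla\Phi_h(0,0)\|\le4$.

Put $d_h=\mathbf 1_{h>1}+M^{-1}\mathbf 1_{h<k}$ and

$$c_{h,j}=\begin{cases}2+\mathbf 1_{h>1}/(2M),&h<j,\\ (1+\mathbf 1_{h>1})/(2M),&h=j,\\ 2+\mathbf 1_{h<k}/(2M),&h>j.\end{cases}$$

Every client in $V_h$ has the loss

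$$f_h(x)=\frac12\sum_{j=1}^{k-1}(c_{h,j}-d_h)\|x^{(j)}\|^2+2\big(\|x^{(h)}\|-R_0\big)_+^2+\eta\Big[\frac12\|x^{(h)}\|^2-\Phi_h(2x^{(h-1)},x^{(h)})\Big].$$

These losses are $C_B$-smooth. They are also confining at radius $R_1$. Indeed, in $\langle\nabla f_h(x),x\rangle$, each quadratic with $j\ne h$ contributes at least $\frac12\|x^{(j)}\|^2$. With $r=\|x^{(h)}\|$, the remaining quadratic and the radial penalty contribute at least $-2r^2+4r(r-R_0)\ge r^2-4R_0^2$. For small $\eta$ and $\|x\|\ge1$, the last term contributes at least $-\frac14\|x\|^2$. The total is at least $\frac14\|x\|^2-4R_0^2$, which is nonnegative for $\|x\|\ge R_1$.

Let $\mathcal J$ be the sum of all losses and the graph regularizer with $\alpha=1$.

### B. Stationarity Forces the Last Direction

**Lemma 5.** Suppose that $\|x_i\|\le R_1$ for all $i$, and that $|V_h|^{-1}\sum_{i\in V_h}\|\nabla_i\mathcal J(\mathbf x)\|^2\le\epsilon^2$ for every $h$. Let $\bar x_h$ be the mean model in $V_h$. Then $\langle e_{\varnothing,B+1},\bar x_1\rangle\ge3.5$.

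*Proof: Step 1 (layer means).* Apart from the expander term, all terms of $\nabla_i\mathcal J$ are bounded by $C_B$. By the spectral gap, the root mean square of $\|x_i-\bar x_h\|$ over $V_h$ is therefore at most $C_B/A$.

Average the gradient over $V_h$. The expander term cancels, and the attached path contributes at most $2R_1/A$. For large $A$, with $\bar x_0=\bar x_{k+1}=0$, we obtain

$$\|\nabla f_h(\bar x_h)+d_h\bar x_h-\bar x_{h-1}-M^{-1}\bar x_{h+1}\|\le2\epsilon.\tag{4}$$

*Step 2 (one equation per block).* Put $z_h=\bar x_h^{(h)}$ and $p_h=2\bar x_h^{(h-1)}$. Derivatives of $\Phi_h$ are taken at $(p_h,z_h)$. Fix $j\le k-1$ and define

$$r_h=2\bar x_h^{(j)}-\bar x_{h-1}^{(j)}\quad(j<h\le k),\qquad s_h=2\bar x_h^{(j)}-M^{-1}\bar x_{h+1}^{(j)}\quad(1\le h<j),$$

with $r_{k+1}=s_0=0$. By the choice of $c_{h,j}$, the $X_j$-component of the vector in (4) equals

$$\begin{cases}s_h-\frac12s_{h-1},&h<j,\\[2pt] \eta\big[(1+\beta_j)z_j-\nabla_z\Phi_j\big]-\frac12s_{j-1}-\frac1{2M}r_{j+1},&h=j,\\[2pt] r_{j+1}-\frac1{2M}r_{j+2}-2\eta\nabla_p\Phi_{j+1},&h=j+1,\\[2pt] r_h-\frac1{2M}r_{h+1},&h>j+1.\end{cases}$$

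Here $\beta_j\ge0$ comes from the radial penalty and vanishes if $\|z_j\|\le R_0$.

The first and last lines give $\|s_{j-1}\|,\|r_{j+2}\|\le4\epsilon$ by induction. The third gives $\|r_{j+1}-2\eta\nabla_p\Phi_{j+1}\|\le4\epsilon$. Substituting into the second yields

$$(1+\beta_j)z_j=\nabla_z\Phi_j+\zeta_j,\qquad\|\zeta_j-M^{-1}\nabla_p\Phi_{j+1}\|\le6\epsilon/\eta=\delta_0.\tag{5}$$

Moreover, $r_{j+1}=p_{j+1}-z_j$ and $\|p_{j+1}\|\le2R_1$. For small $\eta$, (3) thus gives

$$\|p_{j+1}-z_j\|\le0.01.\tag{6}$$

By (3), (5), and (6), every coordinate of $\zeta_j$ is at most $0.01$ in absolute value, and $\|\zeta_j\|\le0.01(\|z_j\|+1)$.

*Step 3 (at most one open gate per layer).* We prove the following by induction on $h$. Every gate of $\Phi_h$ is identically $0$ or identically $1$ near $p_h$. At most one equals $1$, and its word $v$, called *open*, satisfies $|y_v(p_h)|\le0.1$. This holds for $h=1$.

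Assume it holds for $h=j<k$. Then $\|\nabla_z\Phi_j\|\le4.4\sqrt{B+1}$. Equation (5) gives $\|z_j\|\le R_0$, so $\beta_j=0$. Coordinates of $z_j$ belonging to words that are not open have absolute value at most $0.01$.

If $v$ is open, its first coordinate solves $s=\chi'(s)+\zeta$ with $|\zeta|\le0.01$. Hence $s\in[-0.01,4.01]$, and therefore $s\ge3.99$. Each other coordinate of $v$ solves

$$s=q\phi'(s)+\zeta,\qquad q\in[0.9,1.1],\quad|\zeta|\le0.01,$$

so $s<5$. There are three cases:

- If $s\ge2+\delta_0$, then $s=4q+\zeta\ge3.5$.
- If $s\le\delta_0$, then $s=\zeta$.
- Otherwise $(2q-1)(s-\delta_0)=\delta_0-\zeta$, so $\zeta<\delta_0$ and $s\le0.04$.

Thus each coordinate of $v$ is either *high*, meaning $s\ge3.5$, or *low*, meaning

$$|s|\le0.04\quad\text{and}\quad\zeta\le\delta_0.\tag{7}$$

By (6), all gates of $\Phi_{j+1}$ are constant near $p_{j+1}$. If the open word $v$ has a low position, let $b+1$ be the first one. Then $vb$ is the unique open word of layer $j+1$, and $|y_{vb}|\le0.05$. In every other case, layer $j+1$ has no open word. This completes the induction.

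*Step 4 (an open word has no low position).* We use downward induction from $j=k-1$. Suppose that the open word $v$ of layer $j$ has first low position $b+1$. Then $vb$ is open. Since the gates are locally constant,

$$\frac{\partial\Phi_{j+1}}{\partial p_{v,b+1}}=\begin{cases}1,&j+1=k,\\ \phi\big((z_{j+1})_{vb,B+1}\big),&j+1<k.\end{cases}$$

In the second case the derivative is at least $\phi(3.5)\ge1$, by the induction hypothesis. By (5), the corresponding coordinate of $\zeta_j$ is at least $1/M-\delta_0=3\delta_0$, contradicting (7).

The empty word is open in layer $1$, so its last position is high. ∎

### C. One Direction Is Revealed per Round

Order the directions by the recursion

$$O(v)=\big(e_{v,1},\,O(v1),\,e_{v,2},\,O(v2),\dots,e_{v,B},\,O(vB),\,e_{v,B+1}\big),$$

where $O(v)$ is empty for words of length $k-1$. Write $O(\varnothing)=(e_1,\dots,e_m)$. Then $m\ge B^{k-1}+1$ and $e_m=e_{\varnothing,B+1}$.

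For $t\ge1$, obtain $f_h^{[t]}$ from $f_h$ by setting, inside $\Phi_h$, all coordinates of index greater than $t$ to zero. We claim that

$$|\langle e_q,x\rangle|<\delta_0\ \text{ for all }q\ge t\quad\Longrightarrow\quad f_h=f_h^{[t]}\ \text{ near }x.\tag{8}$$

At coordinates of index at least $t$, the functions $\mathrm{hi},\mathrm{lo},\phi$ take their values at zero. Only the occurrences of $\chi(z_{v,1})$ and $y_v$ need checking. The direction $e_{\varnothing,1}$ has index $1$, so consider $v=v'b$.

The direction $e_{v,1}$ immediately follows $e_{v',b}$. If its index exceeds $t$, then $g_v=0$. The direction of $y_v$ immediately follows $e_{v,B+1}$ when $h<k$, and $e_{v',b}$ when $h=k$. If its index exceeds $t$, then $y_v$ is multiplied by $\phi(z_{v,B+1})=0$ or by $g_v=0$, respectively. This proves (8).

Now choose the orthonormal frames uniformly and independently in the blocks, and assume $T+1\le m$. Consider an auxiliary run in which round $t$ is answered using $f_h^{[t]}$. Regard the output as the queries of round $T+1$.

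A round-$t$ query $x$ depends only on $e_1,\dots,e_{t-1}$ and the algorithm's seed. Given these, each $e_q$ with $q\ge t$ is uniform on the unit sphere of a subspace of dimension at least $D-m$. Thus $\mathbb E\langle e_q,x\rangle^2\le R_1^2/(D-m)$.

Take $D=m+\lceil2n(T+1)mR_1^2/\delta_0^2\rceil$. By Markov's inequality and a union bound, all queries satisfy the hypothesis of (8) with probability at least $1/2$. On that event the true and auxiliary runs agree, and

$$|\langle e_m,x_i^{\rm out}\rangle|<\delta_0\quad\text{for all }i.\tag{9}$$

### D. Rescaling and Proof of Theorem 1

Let $r_*=R/R_1$. Give client $i\in V_h$ the loss $\theta r_*^2f_h(w/r_*)$, and multiply all edge weights by $\theta/\alpha$. A small constant $\theta\in(0,1]$ ensures Assumptions 1 and 3.

Next divide the root's loss by $1+\rho$. Add to it a constant, independent of the frames, so large that the root is strictly the worst client throughout $\mathcal W^n$. Near $\mathcal W^n$ we then have

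$$\mathcal L(\mathbf w)=\theta r_*^2\mathcal J(\mathbf w/r_*)+\text{const}.$$

The losses are confining, so $P(\mathbf w)$ is an unconstrained minimizer. Therefore

$$\mathbf u(\mathbf w)=\nabla\mathcal L(P(\mathbf w))=\theta r_*\nabla\mathcal J(P(\mathbf w)/r_*).\tag{10}$$

Put $c_*=\min\{\theta r_*\epsilon,\,r_*/\mu\}$. Suppose that every layer has mean squared residual at most $c_*^2$. Lemma 5 applies to $P(\mathbf w)/r_*$. Since $w_i=P_i+\mu u_i$, the mean of $\langle e_m,w_i/r_*\rangle$ over $V_1$ is at least $2.5$. This is incompatible with (9).

Hence, for some fixed choice of frames, with probability at least $1/2$ the output has a layer with mean squared residual above $c_*^2$. It follows that $\mathbb E\max_i\|u_i\|^2\ge c_*^2/2$ and

$$\max_i\mathbb E\|u_i\|^2\ge\frac1k\sum_{h=1}^k\frac1{|V_h|}\sum_{i\in V_h}\mathbb E\|u_i\|^2\ge\frac{c_*^2}{2k}.$$

Finally, since $M\le800C_0B$, we can choose $B$ with $M\le B^{1+\xi}$. Let $k$ be the least integer with $B^{k-1}\ge T$. Then $m\ge T+1$ and $2\le k\le C\log T$. The layers contain at most

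$$2M^{k-1}\le2MT^{1+\xi}\le2Mn^{1-\xi^2}\le n$$

clients once $n$ is large. The maximum degree is at most $M+9$. ∎

### E. Proof of Proposition 1

Take the path $1,2,\dots,n$ with weights $1/2$, and let $\theta=\min\{L,G/(2R)\}$. The null instance has

$$F_1(x)=\tfrac\theta2(x-R)^2+\theta R^2,\qquad F_2(x)=\tfrac\theta2x^2,\qquad F_j=0\quad(j\ge3).$$

In alternative $j\ge3$, the loss $F_j$ is replaced by the constant $4\theta R^2$. Gradients are exact, and loss samples have independent $\mathcal N(0,\sigma^2)$ noise.

The $\chi^2$-divergence of the uniform mixture of alternatives from the null is at most $(e^{16\theta^2R^4T/\sigma^2}-1)/(n-2)$. For $T\le c\log n$ this is at most $1$, so the total variation distance is at most $1/2$.

Client $1$ is worst under the null. Under every alternative the fairness term is constant, so all alternatives have the same residual map. For a given $\mathbf w$, let $(\mathbf x,\mathbf u)$ and $(\mathbf x',\mathbf u')$ be the proximal points and residuals in the two cases. The losses are confining, so

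$$\begin{aligned}u_1&=(1+\rho)\theta(x_1-R)+\tfrac\alpha2(x_1-x_2),\\ u_1'&=\theta(x_1'-R)+\tfrac\alpha2(x_1'-x_2'),\\ u_2&=\theta x_2+\tfrac\alpha2(2x_2-x_1-x_3).\end{aligned}$$

Let $\varepsilon=\max\{|u_1|,|u_2|,|u_1'|,|u_2'|\}$. Then $|x_i-x_i'|\le2\mu\varepsilon$ for $i=1,2$. Subtracting the first two equations gives $|x_1-R|\le C\varepsilon$, and the first then gives $|x_2-R|\le C\varepsilon$. Since $x_1,x_3\le R$, the third gives $u_2\ge\theta R-C\varepsilon$.

Thus $\varepsilon\ge c$ for every $\mathbf w$. Consequently,

$$\mathbb E_{\rm null}(u_1^2+u_2^2)+\mathbb E_{\rm mixture}(u_1'^2+u_2'^2)\ge c^2/2,$$

which proves the claim. ∎

## Appendix B: Proof of Theorem 2 (Convergence Analysis)

### A. Proof of Lemma 2

For $\lambda$ in the simplex, define

$$Q(\mathbf x,\lambda)=\sum_i(1+\rho\lambda_i)F_i(x_i)+\mathcal R_{\mathcal G}(\mathbf x)+\frac1{2\mu}\|\mathbf x-\mathbf w\|^2.$$

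It is $\nu$-strongly convex in $\mathbf x$. Let $\mathbf x(\lambda)$ be its minimizer over $\mathcal W^n$.

*Inner steps.* The exact version of (2) fixes $\mathbf x(\lambda)$. With $a_i=\sum_la_{il}\le1$, its Lipschitz constant in the norm $\max_i\|x_i\|$ is at most

$$\max_i\big[(1-\gamma\alpha a_i-\gamma/\mu)+\gamma\kappa+\gamma\alpha a_i\big]=1-\gamma\nu.$$

Errors in estimates and copies add at most $\gamma(1+\rho+\alpha)\vartheta$ per step. After $I=\lceil C\log(2/\vartheta)\rceil$ steps, we have $\max_i\|x_i-x_i(\lambda)\|\le C\vartheta$. Writing $f_i=F_i(x_i(\lambda))$, the selected client therefore satisfies $f_{i^\star}\ge\max_if_i-C\vartheta$.

*Mixture steps.* Put $\Gamma(\lambda)=\mathcal L_\mu(\mathbf w)-Q(\mathbf x(\lambda),\lambda)$. We have

$$\frac\nu2\|P(\mathbf w)-\mathbf x(\lambda)\|^2\le\Gamma(\lambda)\le\rho\big(\max_if_i-\langle\lambda,f\rangle\big).\tag{11}$$

The left inequality uses $\mathcal L_\mu(\mathbf w)\ge Q(P(\mathbf w),\lambda)$ and strong convexity. The right one uses $\mathbf x(\lambda)$ as a candidate in (1).

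For another mixture $\lambda'$ and any $\mathbf x\in\mathcal W^n$ at distance $r$ from $\mathbf x(\lambda)$,

$$Q(\mathbf x,\lambda')\ge Q(\mathbf x(\lambda),\lambda)+\frac\nu2r^2+\rho\langle\lambda'-\lambda,f\rangle-\rho G\|\lambda'-\lambda\|_1\,r.$$

Minimizing over $r$ gives

$$\Gamma(\lambda')\le\Gamma(\lambda)-\rho\langle\lambda'-\lambda,f\rangle+\frac{\rho^2G^2}{2\nu}\|\lambda'-\lambda\|_1^2.$$

By (11), the successive gaps satisfy $\Gamma_{j+1}\le(1-t_j)\Gamma_j+Ct_j\vartheta+Ct_j^2$. Since $t_0=1$, induction gives $\Gamma_j\le C\vartheta+4C/(j+2)$ for $j\ge1$. Applying (11) again, the returned point satisfies

$$\max_i\|x_i-P_i(\mathbf w)\|\le C\sqrt{\vartheta+1/J}\le\mu\delta$$

for suitable $\vartheta=c\delta^2$ and $J=\lceil C\delta^{-2}\rceil$.

*Length of a phase.* Take $\lceil C\log(2/p)\rceil$ independent batch means, each of $\lceil C\vartheta^{-2}\rceil$ samples. Each is within $\vartheta/3$ of its target with probability at least $3/4$. With probability at least $1-p$, more than half are. In that case, select a batch mean within $2\vartheta/3$ of more than half of the batch means. One exists, and it has error at most $\vartheta$.

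For the copies, Assumption 4 and Markov's inequality show that the trigger is still active after $l$ broadcasts with probability at most $(1-\omega)^l(2R+\vartheta)^2/\vartheta^2$.

Thus $C\vartheta^{-2}\log(2/p)$ rounds per phase make each failure probability at most $p$. Taking $p=\delta^2/(2nZ)$ and a union bound completes the proof. ∎

### B. Proof of Lemma 3

Since $H\ge1/\mu$, each update is a convex combination of $w_i$ and $x_i\in\mathcal W$. Let $S^t$ be the set of clients that move at step $t$. For them, $\langle u_i,\widehat u_i\rangle\ge\frac34\|\widehat u_i\|^2$. Smoothness of $\mathcal L_\mu$ gives

$$\mathcal L_\mu(\mathbf w^{t+1})\le\mathcal L_\mu(\mathbf w^t)-\frac1{4H}\sum_{i\in S^t}\|\widehat u_i^t\|^2.$$

Extend the run to $N$ steps for the analysis. Only clients in $S$ move, so the total decrease is at most $2RU|S|$ by Lemma 1. The quantity $(\|u_i(\mathbf w^t)\|-5\delta)_+$ is zero on $S\setminus S^t$ and at most $\|\widehat u_i^t\|$ on $S^t$. Summing over $t<N$ and dividing by $N$ proves the claim. ∎

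### C. Proof of Lemma 4

Let $\mathbf w^{(b)}$ be the point reached after band $b$. For $i\in S_b$,

$$\|u_i(\mathbf w^+)\|^2\le75\delta^2+3\big(\|u_i(\mathbf w^{(b)})\|-5\delta\big)_+^2+3\|u_i(\mathbf w^+)-u_i(\mathbf w^{(b)})\|^2.$$

Multiply by $\pi_i$ and sum over all bands. The first term contributes $75k^{-1}\sum_i\pi_i$.

On $S_b$ we have $\pi_i<\theta_b\le2^k\pi_i$. By Lemma 3, conditionally on $s$, the expected contribution of the second term is at most

$$\frac CN\sum_b\theta_b|S_b|\le\frac{C2^k}N\sum_i\pi_i=\frac Ck\sum_i\pi_i.$$

After band $b$, only clients with priority at least $\theta_b$ move. By Lemma 1, the third term contributes at most

$$C\sum_b\theta_b\,\big|\{j:\pi_j\ge\theta_b\}\big|=C\sum_j\ \sum_{b:\,\theta_b\le\pi_j}\theta_b.$$

Each power $2^l$ is a band boundary with probability at most $1/k$. The expectation of the inner sum is therefore at most $k^{-1}\sum_{l:\,2^l\le\pi_j}2^l\le2\pi_j/k$. ∎

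### D. Proofs of Theorem 2 and Corollary 1

Consider the ideal run. Let $\ell_i^r=\|\widehat u_i\|^2/U^2\in[0,1]$ be the value used at the end of epoch $r$, and let $\pi_i^r$ be the resulting priority. Lemmas 2 and 4 give

$$\mathbb E\Big[\sum_i\pi_i^r\ \Big|\ \text{first }r-1\text{ epochs}\Big]\le\Big(1+\frac Ck\Big)\sum_i\pi_i^{r-1}.$$

Hence $\mathbb E\pi_i^K\le n(1+C/k)^K$ for every $i$. Since $1+\ell\ge2^\ell$ on $[0,1]$, Jensen's inequality yields

$$\frac1K\,\mathbb E\sum_{r=1}^K\ell_i^r\le\frac{\log_2\mathbb E\pi_i^K}K\le\frac{\log_2n}K+\frac Ck\le\frac {C+1}k.$$

Now $\|u_i(\mathbf w^r)\|^2\le2U^2\ell_i^r+2\delta^2$, which proves the bound for the ideal run. Passing to the true run adds at most $U^2\delta^2=U^2/k$.

The number of phases is at most

$$K\big((K+2)N+1\big)(J+1)(I+1)\le2^{Ck}\log^2n.$$

Lemma 2 gives $2^{Ck}\log^3n$ rounds. This proves Theorem 2.

The first regime of Corollary 1 follows from Proposition 1 and $\|u_i\|\le U$. In the second regime, $T/\log^3n\ge T^{1/4}$, so Theorem 2 applies with $k=\lfloor c\log T\rfloor$. Theorem 1 gives the matching lower bound.

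For the third regime, run Descend once on all clients, with $N=\lceil n/\delta^2\rceil$. Lemmas 2 and 3 give $\mathbb E\max_i\|u_i\|^2\le C\delta^2$ in $Cn\delta^{-8}\log^2(n/\delta)$ rounds. Take $\delta=T^{-\xi/20}$. Since $n\le T^{1-\xi/2}$, this uses at most $T$ rounds for large $n$. ∎

## Appendix C: Proof of Proposition 2

Use the tree of Appendix A with $M=32$, without the expanders or the attached path. Write models as $(x,z)\in\mathbb C\times\mathbb R$, and let $x^*$ denote the complex conjugate. We first construct a gradient descent trajectory for the normalized objective $\mathcal J$, with a given stepsize $\gamma\in(0,1]$.

Put $\zeta=(e^{\mathrm i\gamma/8}-1)/\gamma$, so that $1/10\le|\zeta|\le1/8$. Define

$$A_{k+1}=0,\qquad A_k=1,\qquad A_{h-1}=(\tfrac12+\zeta)A_h-A_{h+1}/32\quad(1\le h\le k).$$

Downward induction gives $|A_{h-1}/A_h|\in[1/4,3/4]$. Hence $a:=|A_1|\le(3/4)^{k-1}$ and $|A_0|\le a$.

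Let $\psi$ be a smooth cutoff equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Give layer $h$ the loss $\frac12(\frac12-d_h)|x|^2-az/8$. In layer $1$, add

$$-\psi(|x|/a)\operatorname{Re}\big(x^*A_0e^{\mathrm iz/a}\big)-\frac za\operatorname{Im}(A_1^*A_0).\tag{12}$$

The first term is $a^2$ times a function of $(x/a,z/a)$ whose derivatives up to second order are uniformly bounded. The second is linear with slope at most $a$. Multiply every loss by $\psi(\|(x,z)\|)$. The losses are then uniformly smooth and confining at radius $3$.

Suppose that at time $t$ every client in layer $h$ holds

$$\big(A_he^{\mathrm i\gamma t/8},\ a\gamma t/8\big),\qquad\gamma t\le8/a.\tag{13}$$

All cutoffs equal $1$ near these points. In layer $1$, the $z$-derivative of (12) vanishes, and its $x$-gradient is $-A_0e^{\mathrm i\gamma t/8}$. The recursion for $A_h$ shows that the gradient of $\mathcal J$ in layer $h$ is $-(\zeta A_he^{\mathrm i\gamma t/8},\,a/8)$. A gradient step therefore maps (13) at time $t$ to (13) at time $t+1$.

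The gradient at the root has norm at least $1/10$ throughout. Since $n\le2\cdot32^{k-1}$, we have $8/a\ge n^{1/13}$, so this lasts for all $t\le n^{1/13}$.

Rescale as in Appendix A-D, with $R_1=3$. The root is always selected, so DMFL-SQ with stepsize $\gamma'$ follows the rescaled trajectory with $\gamma=\theta\gamma'$. By (10) and smoothness,

$$c\le\|\nabla_o\mathcal L(\mathbf w^t)\|\le\big(1+(\kappa+\alpha)\mu\big)\|u_o(\mathbf w^t)\|+\alpha\mu\max_{j\sim o}\|u_j(\mathbf w^t)\|.$$

At every such time, the squared residuals of the root and its $32$ neighbors thus sum to at least a positive constant. Taking expectations at time $\tau$ proves the claim. ∎
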